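# The Limits of Categorical Feature Compression via Greedy Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A categorical feature can be compressed by sorting its values by label probability and repeatedly making the cut that adds the most mutual information with a binary label. Bateni et al. (2019) proved that this objective is submodular, so greedy selection is a $(1-1/e)\approx63\%$ approximation. We determine the true worst-case ratio to within two percentage points: it is at least $(1+\sqrt5)/4\approx80.9\%$ and at most $2\sqrt2-2\approx82.8\%$. The upper bound is the exact ratio in the limit of weakly informative features, and it is the exact ratio over all inputs for the Gini objective. The guarantee for mutual information rests on a quadrangle inequality for the square root of the information gain. It extends, with an arbitrarily small loss, to quasi-linear and distributed implementations. We also find the exact threshold for information loss. Greedy compression to $2m-2$ values never loses more than the best compression to $m$ values, while with $2m-3$ values it can lose arbitrarily many times more.

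## 1 Introduction

A model that consumes a categorical feature usually stores parameters for each of its values. When there are millions of values, it pays to merge them into a few groups that say as much as possible about the label. For binary labels, Bateni et al. [4] describe a grouping by a set of cuts in the sorted vocabulary and show that mutual information is submodular in this set. Greedy selection is then fast, can be distributed, and yields one ranking of cuts that serves every budget.

The resulting factor $1-1/e$ holds for every monotone submodular function. The experiments in [4] are far better, with relative information loss below $10^{-6}$ on the Criteo data. In this work we ask how far the guarantee can be raised.

We construct features on which greedy selection keeps only $2\sqrt2-2+\epsilon$ of the optimal information, for every even number of cuts and however ties are broken. We then prove that no feature is much worse: the ratio is always at least $(1+\sqrt5)/4$. If the log-odds of the label vary by at most $\delta$ over the vocabulary, it is also at least $(2\sqrt2-2)e^{-3\delta^2/32}$, which matches our examples as $\delta\to0$. For the Gini objective, which is the explained variance of one-dimensional $k$-means, the ratio is exactly $2\sqrt2-2$. We do not close the remaining gap for mutual information on unrestricted inputs.

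The main step is to show that a cut cannot share much information with two cuts on opposite sides of it unless those two also share information with each other. A potential function turns this statement about three cuts into a guarantee for every budget.

Finally, a ratio for the information kept does not control the ratio for the information lost, which is the quantity measured in [4]. We determine exactly how many extra values greedy selection needs to compete on that measure.

**Organization.** This section closes with earlier work and notation. Section 2 proves the guarantees and Section 3 gives the examples that limit them. The lemmas are proved in the supplement.

### 1.1 Related Work

**Exact Quantization:** Kurkoski and Yagi [9] show that some optimal grouping consists of intervals of the sorted vocabulary, and find one by dynamic programming. Faster exact methods use the Monge property [5, 7]. Our negative results therefore concern greedy selection, not the complexity of the problem.

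**Greedy Coverage:** The factor $1-1/e$ is due to Nemhauser et al. [11]. Badanidiyuru, Kleinberg and Lee [2] raise it to $3/4$ for coverage problems of covering multiplicity two, where each candidate interacts with only two optimal sets. Cuts on a line behave in this way, and we use their idea. We accordingly regard $3/4$ as the bound to beat. Section 3 shows that convexity of the objective alone cannot beat it.

**Splitting and Merging:** Greedy splitting under squared error is known as binary segmentation [12]. Several guarantees are known for the opposite strategy of merging. Ward's method has a constant cost ratio on the line [6], greedy merging of channel outputs has an order-optimal worst-case loss [8], and merging algorithms approximate $k$-piece histograms using $O(k)$ pieces [1].

### 1.2 Notation

The feature is $X\in\{1,\dots,n\}$ and the label is $C\in\{0,1\}$. Value $i$ has mass $w_i=\Pr[X=i]>0$ and posterior $t_i=\Pr[C=0\mid X=i]$, with $t_1\le\dots\le t_n$. Cut $s$ separates $s$ from $s+1$, and a set of $k\le n-1$ cuts creates $m=k+1$ *cells*.

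We identify a cell with the vector $V=(V_0,V_1)$ of its masses under the two labels. Write $w_V=V_0+V_1$ and $t_V=V_0/w_V$. For a convex function $f$, put $\varphi(V)=w_Vf(t_V)$ and
$$F(S)=\sum_{\text{cells }V\text{ of }S}\varphi(V)-\varphi(\text{whole vocabulary}).$$
The choice $f(t)=t\ln t+(1-t)\ln(1-t)$ gives the mutual information between the compressed feature and $C$. The choice $f(t)=t^2$ gives the *Gini objective*. Rescaling all masses only rescales $F$, so we need not normalize them.

The *gain* of a cut is $\Delta_sF(S)=F(S\cup\{s\})-F(S)$. A cut that splits a cell into $U$ and $W$ has gain
$$J(U,W)=\varphi(U)+\varphi(W)-\varphi(U+W)\ge0.$$
A *greedy run* starts from $S_0=\emptyset$ and forms $S_i$ by adding to $S_{i-1}$ a new cut of largest gain. Let $\mathrm{OPT}_k=\max_{|S|\le k}F(S)$.

We use two published results. First, $F$ is monotone and submodular [4]; the proof there uses only the convexity of $f$. Second, for mutual information, $\mathrm{OPT}_k$ is the maximum over all maps of the vocabulary to $k+1$ values [9].

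## 2 Algorithm and Analysis

We first describe how three cuts in one cell interact and prove inequalities for this interaction. We then derive the approximation ratios and the guarantee on loss.

### 2.1 Overlap of Cuts

The *overlap* of cuts $s,s'$ is $\Delta_sF(S)-\Delta_sF(S\cup\{s'\})$. It is nonnegative and symmetric in $s,s'$.

Let cuts $o<c<o'$ divide a cell into pieces $A,B,B',A'$, from left to right, and put $U=A+B$ and $W=B'+A'$. Denote the overlaps of $(o,c)$, $(c,o')$ and $(o,o')$ by $p$, $q$ and $K$. Expanding the definitions, with $g=J(U,W)$, gives
$$J(B,W)=g-p,\qquad J(U,B')=g-q,\qquad J(B,B')=g-p-q+K.\tag{1}$$
For any $G>0$ that bounds the gains of all three cuts, define the nonnegative numbers
$$\alpha=G-p,\qquad\alpha'=G-q,\qquad D=G-p-q+K.$$
We call the objective *$\rho$-overlapping* if, for every such cell, triple and $G$,
$$K\ge\frac{pq}{2G}\tag{2}$$
and
$$(1-\rho)G+\rho D\ge(2\rho-1)\sqrt{\alpha\alpha'}.\tag{3}$$

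### 2.2 Beyond Submodularity of $F(S)$

The first lemma bounds the mutual information of a $2\times2$ table by the product of its two diagonal pointwise informations.

**Lemma 1.** *For mutual information, let $t_U\le t_W$ and $t=t_{U+W}\in(0,1)$. Then*
$$\frac{2J(U,W)}{w_{U+W}}\ \ge\ \ln\frac{1-t_U}{1-t}\cdot\ln\frac{t_W}{t}.$$

By (1), submodularity gives $J(B,W)+J(U,B')\le J(U,W)+J(B,B')$. Lemma 1 implies that this remains true after taking square roots.

**Lemma 2.** *For mutual information and every $b\ge0$,*
$$\sqrt{b+J(B,W)}+\sqrt{b+J(U,B')}\le\sqrt{b+J(U,W)}+\sqrt{b+J(B,B')}.$$

For the Gini objective we can also exploit the bound on the gains of $o$ and $o'$.

**Lemma 3.** *For the Gini objective, scaled so that $G=1$,*
$$D\ge\frac{\alpha\alpha'(\alpha+\alpha')}{1+\alpha\alpha'},\qquad\text{or equivalently}\qquad K\ge\frac{pq}{1+\alpha\alpha'}.$$

**Theorem 4 (Overlap).** *Mutual information is $\frac{1+\sqrt5}{4}$-overlapping. The Gini objective is $(2\sqrt2-2)$-overlapping.*

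*Proof.* Scale so that $G=1$, and note that $K=1-\alpha-\alpha'+D$.

For mutual information, Lemma 2 with $b=G-g$ gives
$$\sqrt\alpha+\sqrt{\alpha'}\le1+\sqrt D.$$
If $\sqrt\alpha+\sqrt{\alpha'}\ge1$, it follows that $K\ge2(1-\sqrt\alpha)(1-\sqrt{\alpha'})\ge pq/2$. Otherwise $K\ge1-\alpha-\alpha'\ge2\sqrt{\alpha\alpha'}\ge\alpha\alpha'$, so $2K\ge1-\alpha-\alpha'+\alpha\alpha'=pq$. This proves (2). By Cauchy–Schwarz,
$$(1-\rho)+\rho D\ge\rho(1-\rho)(1+\sqrt D)^2\ge4\rho(1-\rho)\sqrt{\alpha\alpha'}.$$
For $\rho=(1+\sqrt5)/4$ we have $4\rho(1-\rho)=2\rho-1$, which proves (3).

For the Gini objective, (2) is immediate from Lemma 3. With $x=\sqrt{\alpha\alpha'}$, that lemma also gives $D\ge2x^3/(1+x^2)$. For $\rho=2\sqrt2-2$,
$$1-\rho+\frac{2\rho x^3}{1+x^2}-(2\rho-1)x=\frac{(x+1)(x-\sqrt2+1)^2}{1+x^2}\ge0.\qquad\blacksquare$$

### 2.3 Greedy Optimization Algorithms

Fix $\rho\in[4/5,5/6]$, a range containing both constants of Theorem 4. For $x\ge0$ define
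$$\chi(x)=\min\{\rho x,\ 1-\rho+(2\rho-1)\sqrt x,\ 1\},\qquad E(x)=\rho x-\chi(x).$$
The function $\chi$ is concave and nondecreasing, and equals $\rho x$ on $[0,1]$. Thus $E\ge0$ everywhere, $E=0$ on $[0,1]$, and $E(x)\le x-1$ for $x\ge1$.

**Lemma 5.** *If $G\ge1$ and (2) and (3) hold, then*
$$2E(G)-E(\alpha)-E(\alpha')-\rho K\le G-1.$$

The next theorem allows arbitrary choices of cuts. This lets us treat approximate greedy rules and compare different objectives.

**Theorem 6.** *Let the objective be $\rho$-overlapping. Starting from any set $S_0$, add any $k$ new cuts one at a time to obtain $S_1,\dots,S_k$. Put $G_i=\max_s\Delta_sF(S_{i-1})$. Then every set $O$ of at most $k$ cuts satisfies*
$$\sum_{i=1}^kG_i\ge\rho\,\big(F(S_0\cup O)-F(S_0)\big).$$

*Proof.* Submodularity gives $G_1\ge\dots\ge G_k$. If $G_k=0$, then $F(S_{k-1})\ge F(S_0\cup O)$ and the claim follows. Otherwise scale so that $G_k=1$, and define
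$$\Phi(S)=\rho\big(F(S\cup O)-F(S)\big)-\sum_{o\in O}\chi\big(\Delta_oF(S)\big).$$
Since $\chi\le1$, we have $\Phi(S_0)\ge\rho(F(S_0\cup O)-F(S_0))-k$. All gains at $S_k$ are at most $1$, where $\chi(x)=\rho x$, so submodularity gives $\Phi(S_k)\le0$. It therefore suffices to show that step $i$ lowers $\Phi$ by at most $G_i-1$.

Suppose the step adds $c$ to $S$, and write $G=G_i\ge1$. The decrease in $\Phi$ is
$$\rho\big(\Delta_cF(S)-\Delta_cF(S\cup O)\big)-\sum_{o\in O}\Big[\chi\big(\Delta_oF(S)\big)-\chi\big(\Delta_oF(S\cup\{c\})\big)\Big].\tag{4}$$
Every square bracket is nonnegative. If the gain of $o$ falls by $p$, then concavity and $\Delta_oF(S)\le G$ show that its bracket is at least
$$\chi(G)-\chi(G-p)=\rho p-E(G)+E(G-p).\tag{5}$$

If $c\in O$, its own gain falls by $p=\Delta_cF(S)$, and the first term of (4) is $\rho p$. By (5), the decrease is at most $E(G)\le G-1$. If $c\notin O$, consider the cuts of $O$ inside the cell that $c$ splits.

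- If there are none, the first term of (4) is zero.
- If they all lie on one side of $c$, let $p$ be the overlap of $c$ with the nearest one. The first term is $\rho p$, and the decrease is again at most $E(G)$.
- Otherwise let $o<c<o'$ be the nearest ones. By (1), the first term is $\rho(p+q-K)$. Applying (5) to $o$ and $o'$ bounds the decrease by $2E(G)-E(\alpha)-E(\alpha')-\rho K$. By Lemma 5, this is at most $G-1$. $\blacksquare$

**Theorem 7.** *For every $k$, every greedy run satisfies the following.*

1. *For mutual information, $F(S_k)\ge\frac{1+\sqrt5}{4}\,\mathrm{OPT}_k$.*
2. *For the Gini objective, $F(S_k)\ge(2\sqrt2-2)\,\mathrm{OPT}_k$.*
3. *For mutual information, if the numbers $\ln\frac{t_i}{1-t_i}$ lie in an interval of length $\delta$, then $F(S_k)\ge(2\sqrt2-2)\,e^{-3\delta^2/32}\,\mathrm{OPT}_k$.*

*Proof.* A greedy run has $F(S_k)=\sum_iG_i$, so the first two parts follow from Theorems 4 and 6.

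For the third, let $t_0$ have log-odds at the midpoint of the interval, and define
$$\ell(t)=\frac13\Big(1+\frac t{t_0}+\frac{1-t}{1-t_0}\Big).$$
For $t\in[t_1,t_n]$, the logarithms of the three summands lie in an interval of length $\delta/2$. Hoeffding's lemma states that $\mathbb Ee^Y\le e^{\mathbb EY+L^2/8}$ when $Y$ lies in an interval of length $L$. Together with the AM–GM inequality, it gives
$$1\le\frac{t_0(1-t_0)\,\ell(t)^3}{t(1-t)}\le\kappa:=e^{3\delta^2/32}.$$

Let $\tilde f(t)=\ell(1)^2t^2/\ell(t)$. Then $\tilde f''$ is a positive multiple of $\ell^{-3}$, while $f''=1/(t(1-t))$. Hence $\lambda\tilde f''\le f''\le\kappa\lambda\tilde f''$ on $[t_1,t_n]$ for some constant $\lambda>0$. By Jensen's inequality, $\lambda\tilde J\le J\le\kappa\lambda\tilde J$ for every split.

The objective of $\tilde f$ is the Gini objective after replacing each $(V_0,V_1)$ by $(\ell(1)V_0,\ell(0)V_1)$, which preserves the order of the posteriors. Apply Theorem 6 to that objective and the cuts of our run, with $\rho=2\sqrt2-2$:
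$$F(S_k)=\sum_iG_i\ge\lambda\sum_i\tilde G_i\ge\lambda\rho\,\widetilde{\mathrm{OPT}}_k\ge\frac\rho\kappa\,\mathrm{OPT}_k.\qquad\blacksquare$$

**Threshold and Distributed Algorithms:** The threshold algorithm [3] makes passes over the cuts and accepts each one whose gain reaches the current threshold, until it has $k$. The threshold starts at $\mathrm{OPT}_1$ and shrinks by a factor $1-\epsilon$ per pass. We stop after the first pass with threshold at most $\epsilon\,\mathrm{OPT}_1/k$. With prefix sums, a left-to-right pass takes $O(n)$ time, so the total is $O(n\log n)$ for fixed $\epsilon$. The distributed version in [4] first inserts a set $S_0$ of at most $\epsilon k$ cuts that separates the machines.

**Corollary 8.** *For mutual information, both versions are $\big(\frac{1+\sqrt5}4-3\epsilon\big)$-approximations.*

*Proof.* Cuts on different machines do not interact, so the distributed run is a sequential run from $S_0$. By submodularity, each accepted cut has gain at least $(1-\epsilon)G_i$. If the run ends early, pad it to $k'=k-|S_0|$ steps. The padded steps contribute at most $\epsilon\,\mathrm{OPT}_k$ to $\sum_iG_i$. By Theorem 6, the output has value at least $(1-\epsilon)(\rho\,\mathrm{OPT}_{k'}-\epsilon\,\mathrm{OPT}_k)$. Submodularity also gives $\mathrm{OPT}_{k'}\ge(k'/k)\mathrm{OPT}_k\ge(1-\epsilon)\mathrm{OPT}_k$. $\blacksquare$

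We make no claim for the sampling variant [10], also used in [4], whose individual choices need not be close to the largest gain.

### 2.4 Information Loss

The *loss* of $S$ is $F(\{1,\dots,n-1\})-F(S)$. The next theorem says that $2m-2$ greedy cells lose no more than $m$ optimal cells.

**Theorem 9.** *For every convex $f$ and $1\le k\le n/2$, every greedy run has $F(S_{2k-1})\ge\mathrm{OPT}_k$.*

*Proof.* Continue the run until all cuts are used. Its splits form a binary tree, and the cut at each node is a best cut of that node's cell. Gains are nonincreasing along the run, so $F(S_{2k-1})$ is the sum of the $2k-1$ largest gains in the tree.

Write $F_T$ for the objective inside a cell $T$. We show by induction on $k$ that, for any node with cell $T$ and any set $O$ of $k\ge1$ cuts in $T$, some set of at most $2k-1$ nodes in its subtree has total gain at least $F_T(O)$. Let the node's cut $c$ split $T$ into $U$ and $W$ with gain $g$.

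Suppose $O$ has nonempty parts $O_U$ and $O_W$ strictly on the two sides of $c$. Then $F_T(O)\le g+F_U(O_U)+F_W(O_W)$, and induction uses at most $1+(2|O_U|-1)+(2|O_W|-1)\le2k-1$ nodes.

Otherwise we may assume by symmetry that $c\le o=\min O$. The total gain of $O\setminus\{o\}$ given $\{o\}$ equals its gain given $\{c,o\}$, which is at most its gain given $\{c\}$. Since $F_T(\{o\})\le g$, we get $F_T(O)\le g+F_W(O\setminus\{o\})$. This uses one node if $k=1$, and at most $2k-2$ nodes otherwise. $\blacksquare$

## 3 Hard Instances

We first note that Theorem 7 needs more than convexity. Take $f(t)=\max\{0,|t-\frac12|-\frac16\}$ and four equally likely values with posteriors $0,\frac12,\frac12,1$. Each single cut gains $1/12$. A greedy run that starts in the middle reaches $1/8$ in two steps, whereas $\mathrm{OPT}_2=1/6$. The ratio is $3/4$.

### 3.1 Retained Information

**Proposition 10.** *For every even $k\ge2$ and all $\epsilon,\delta>0$, there is a feature with $3k/2+1$ values, whose log-odds lie in an interval of length $\delta$, on which every greedy run has*
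$$F(S_k)\le(2\sqrt2-2+\epsilon)\,\mathrm{OPT}_k.$$
*This holds both for mutual information and for the Gini objective.*

*Proof.* We first place values on the real line and use $f(x)=x^2$. The *moment* of a value is its mass times its position, so a cell contributes its squared moment divided by its mass.

Let $R=1+\sqrt2$, and let $\eta,\theta>0$ be small. Put one value of mass $1$ at $0$. For $i=1,\dots,k/2$, add a block of three values:

| | first | second | third |
|---|---|---|---|
| mass divided by $\theta^{2i}$ | $R^4-R^2$ | $R^2-1$ | $1$ |
| moment divided by $\theta^{i}$ | $R^2-(1+\eta)R$ | $(1+\eta)R-1$ | $1$ |

At $\eta=0$ their positions are $\theta^{-i}\big(\frac1{R(R+1)},\frac1{R+1},1\big)$, so the values are in increasing order for small $\eta$ and $\theta$. Let $o_i,c_i,o_i'$ be the cuts immediately before the three values.

Fix $\eta$ and let $\theta\to0$. A cell containing $0$ contributes $o(1)$. The mass and moment of any other cell are dominated by its part in the block where it starts. Thus $F$ converges to a sum of identical functions, one for each block. The table gives the following values for this function.

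- Alone, $c_i$ has gain $(1+\eta)^2$, while $o_i$ and $o_i'$ each have gain $1$.
- After $c_i$, each of $o_i,o_i'$ has gain $\frac{R-1}{R+1}+O(\eta)=\sqrt2-1+O(\eta)$.
- Together, $o_i$ and $o_i'$ have value $1+\frac{R^2-1}{R^2+1}=1+\frac1{\sqrt2}$.

For small $\theta$, the first $k/2$ greedy steps therefore strictly prefer the cuts $c_i$ to all others. After $k$ steps, the ratio to the solution consisting of all $o_i$ and $o_i'$ is
$$\frac{\sqrt2}{1+1/\sqrt2}+O(\eta)+o(1)=2\sqrt2-2+O(\eta)+o(1).$$

Now fix $\theta$ and give the value at position $x$ the posterior $\frac12+\zeta x$. This multiplies the Gini objective by $\zeta^2$. As $\zeta\to0$, Taylor's theorem shows that mutual information divided by $2\zeta^2$ converges to the objective above on every set of cuts. The strict preferences persist, and the range of the log-odds tends to zero. $\blacksquare$

### 3.2 Lost Information

Theorem 9 cannot be improved by a single cut, even if we accept a large multiple of the optimal loss.

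**Proposition 11.** *For mutual information, every $k\ge2$ and every $L$, there is a feature on which every greedy run loses, after $2k-2$ steps, more than $L$ times the least loss achievable with $k$ cuts.*

*Proof.* The loss of a cell $V$ is $\sum_{i\in V}w_i\,\mathrm{KL}(t_i\|t_V)$, where KL is the binary divergence, and $t_V$ is the minimizing choice of second argument. For $0<a<b<1$, let $\beta(a,b)\in(a,b)$ solve $\mathrm{KL}(\beta\|a)=\mathrm{KL}(\beta\|b)$. This function is smooth. A best split into $U,W$ puts posteriors below $\beta(t_U,t_W)$ in $U$ and those above it in $W$, since otherwise moving the cut by one place would reduce the loss.

Put values of mass $1$ at $a_0=1/4$ and $b=3/4$. For $i=1,\dots,k-1$, let $a_i=\beta(a_{i-1},b)$ and put a pair of values at $a_i\pm\sigma_i$, each of mass $M_i$, where
$$M_i=\theta^{\,1-2^{-i}},\qquad\sigma_i=\theta^{\,(3/4)2^{-i}}.$$
Set $M_0=1$ and $\sigma_0=0$. As $\theta\to0$, both $\sigma_{i-1}$ and $M_i/M_{i-1}$ are $o(\sigma_i)$.

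Consider the cell running from $a_{i-1}+\sigma_{i-1}$ to $b$. Every split of it has $t_U=a_{i-1}+o(\sigma_i)$ and $t_W=b+o(\sigma_i)$, so $\beta(t_U,t_W)=a_i+o(\sigma_i)$. Its best cut therefore separates pair $i$, and leaves the next cell of this form on the right. By induction, no pair ever forms a greedy cell.

There are $2k$ values, so after $2k-2$ steps exactly one cell has two values. They are not a pair, so their posteriors differ by $\Omega(1)$. Their masses are at least $\theta$, and the loss is $\Omega(\theta)$. In contrast, $k$ cuts can isolate the two end values and the $k-1$ pairs, with loss $O(\sum_iM_i\sigma_i^2)=o(\theta)$. $\blacksquare$

## 4 Conclusion

The worst-case ratio of greedy vocabulary compression lies between $(1+\sqrt5)/4$ and $2\sqrt2-2$. The larger constant is exact for the Gini objective and in the limit of weak features. We conjecture that it is exact for mutual information in general. By Theorem 6, it would suffice to prove Lemma 3 for that objective.

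## References

[1] J. Acharya, I. Diakonikolas, C. Hegde, J. Li, L. Schmidt. Fast and near-optimal algorithms for approximating distributions by histograms. PODS, 2015.

[2] A. Badanidiyuru, R. Kleinberg, H. Lee. Approximating low-dimensional coverage problems. SoCG, 2012. arXiv:1112.0689.

[3] A. Badanidiyuru, J. Vondrák. Fast algorithms for maximizing submodular functions. SODA, 2014.

[4] M. Bateni, L. Chen, H. Esfandiari, T. Fu, V. Mirrokni, A. Rostamizadeh. Categorical feature compression via submodular optimization. ICML, 2019. arXiv:1904.13389.

[5] A. Grønlund, K. G. Larsen, A. Mathiasen, J. S. Nielsen, S. Schneider, M. Song. Fast exact k-means, k-medians and Bregman divergence clustering in 1D. arXiv:1701.07204.

[6] A. Großwendt, H. Röglin, M. Schmidt. Analysis of Ward's method. SODA, 2019. arXiv:1907.05094.

[7] K. Iwata, S. Ozawa. Quantizer design for outputs of binary-input discrete memoryless channels using SMAWK algorithm. ISIT, 2014.

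[8] A. Kartowsky, I. Tal. Greedy-merge degrading has optimal power-law. IEEE Trans. Inf. Theory, 2019.

[9] B. Kurkoski, H. Yagi. Quantization of binary-input discrete memoryless channels. IEEE Trans. Inf. Theory, 2014.

[10] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, A. Krause. Lazier than lazy greedy. AAAI, 2015.

[11] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. Math. Programming, 1978.

[12] A. J. Scott, M. Knott. A cluster analysis method for grouping means in the analysis of variance. Biometrics, 1974.

## A Supplement

### A.1 Proof of technical lemmas

**Proof of Lemma 1.** Scale so that $w_{U+W}=1$. Put $u=w_U$ and $\gamma=u(t-t_U)=(1-u)(t_W-t)$. The case $\gamma=0$ is trivial. The products of the marginals of the table $(U,W)$ are
$$\pi_1=u(1-t),\quad\pi_2=(1-u)t,\quad\pi_3=ut,\quad\pi_4=(1-u)(1-t),$$
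and its entries are $\pi_1+\gamma,\ \pi_2+\gamma,\ \pi_3-\gamma,\ \pi_4-\gamma$. With $x_i=\gamma/\pi_i$ and $\psi(x)=(1+x)\ln(1+x)-x$,
$$J=\pi_1\psi(x_1)+\pi_2\psi(x_2)+\pi_3\psi(-x_3)+\pi_4\psi(-x_4).$$
On $[-1,0]$ we have $2\psi(x)\ge x^2$, since $\psi''\ge1$ there. For $x\ge0$ we have $2\psi(x)\ge x\ln(1+x)$, which is the inequality $\ln(1+x)\ge2x/(2+x)$. Let $\lambda_i=\ln(1+x_i)/x_i\le1$. Then
$$2J\ge\gamma(\lambda_1x_1+\lambda_2x_2+x_3+x_4)\ge\lambda_1\lambda_2\gamma^2\sum_i\frac1{\pi_i}=\frac{\lambda_1\lambda_2\gamma^2}{\pi_1\pi_2}=\ln(1+x_1)\ln(1+x_2).$$
Finally, $1+x_1=(1-t_U)/(1-t)$ and $1+x_2=t_W/t$. $\blacksquare$

**Proof of Lemma 2.** By continuity, assume that $b>0$ and all posteriors lie in $(0,1)$. For $\sigma,\tau\in[0,1]$ put
$$P=B+\sigma A,\qquad Q=B'+\tau A',\qquad H(\sigma,\tau)=J(P,Q).$$
With $t=t_{P+Q}$, we have $t_A\le t_P\le t\le t_Q\le t_{A'}$. Since $\nabla\varphi(V)=(\ln t_V,\ln(1-t_V))$,
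$$H_\sigma=w_A\,\Lambda(t_A),\qquad\text{where}\quad\Lambda(x)=x\ln\frac{t_P}t+(1-x)\ln\frac{1-t_P}{1-t}.$$
The function $\Lambda$ is affine and nonincreasing, with $\Lambda(t_P)=\mathrm{KL}(t_P\|t)\ge0$ and $\Lambda(t)=-\mathrm{KL}(t\|t_P)\le0$. Interpolating between $0$ and $t$ gives the first bound below, and the second is symmetric:
$$0\le H_\sigma\le w_A\frac{t-t_A}t\ln\frac{1-t_P}{1-t},\qquad0\le H_\tau\le w_{A'}\frac{t_{A'}-t}{1-t}\ln\frac{t_Q}t.$$
Differentiating $H_\sigma$, with $\partial t/\partial\tau=w_{A'}(t_{A'}-t)/w_{P+Q}$, gives
$$H_{\sigma\tau}=\frac{w_Aw_{A'}(t-t_A)(t_{A'}-t)}{w_{P+Q}\,t(1-t)}\ge0.$$
Lemma 1 for $(P,Q)$ now yields $H_\sigma H_\tau\le2HH_{\sigma\tau}$. Therefore
$$\partial_\sigma\partial_\tau\sqrt{b+H}=\frac{2(b+H)H_{\sigma\tau}-H_\sigma H_\tau}{4(b+H)^{3/2}}\ge0.$$
Integrating over $[0,1]^2$ proves the lemma. $\blacksquare$

**Proof of Lemma 3.** The two forms are equivalent because $K=1-\alpha-\alpha'+D$.

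Equip functions on the cell with the inner product $\langle a,a'\rangle=\sum_iw_ia_ia_i'$. Let $h_s$ be the indicator of $\{i>s\}$, centered and scaled to unit length. The total gain of a set of cuts is the squared norm of the projection of $(t_i)$ onto the span of their vectors $h_s$.

If $u_s$ is the fraction of the cell's mass to the left of $s$, then for $s<s'$,
$$\langle h_s,h_{s'}\rangle=\sqrt{\frac{u_s(1-u_{s'})}{(1-u_s)u_{s'}}}.$$
Thus $r=\langle h_o,h_c\rangle$ and $r'=\langle h_c,h_{o'}\rangle$ lie in $(0,1)$, and $\langle h_o,h_{o'}\rangle=rr'$.

Let $y,z,y'$ be the inner products of $(t_i)$ with $h_o,h_c,h_{o'}$. They lie in $[0,1]$, because $(t_i)$ is nondecreasing and $G=1$. Define
$$\omega(y,z,r)=y^2-\frac{(y-rz)^2}{1-r^2}=z^2-\frac{(z-ry)^2}{1-r^2}.$$
Then $p=\omega(y,z,r)$, $q=\omega(y',z,r')$ and $K=\omega(y,y',rr')$. The projection of $(t_i)$ onto the span of any two of the vectors is a nondecreasing step function, so both its coefficients are nonnegative. In particular,
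$$y\ge rz,\qquad y'\ge r'z,\qquad y\ge rr'y',\qquad y'\ge rr'y.$$

**Step 1: reduction to $z=1$.** We have $\omega(y,1,0)=0\le p\le\omega(y,1,\min\{r,y\})$. For $r\le y$ the last inequality follows from $0\le y-r\le y-rz$. For $r>y$ its right side is $y^2$. Hence some $\tilde r\in[0,\min\{r,y\}]$ has $\omega(y,1,\tilde r)=p$. Choose $\tilde r'$ likewise. For $0\le v\le rr'$,
$$\partial_v\,\omega(y,y',v)=\frac{2(y-vy')(y'-vy)}{(1-v^2)^2}\ge0,$$
so $K\ge\omega(y,y',\tilde r\tilde r')$. It thus suffices to prove the inequality for numbers with $z=1$, $0\le r\le y\le1$, $0\le r'\le y'\le1$ and $r,r'<1$, where $p,q,K$ are given by the formulas above.

**Step 2: the case $z=1$.** Now $\alpha=(1-ry)^2/(1-r^2)>0$. Put $x=(1-ry)/(1-r^2)$, and define $x'$ likewise. Then $x\le1$ and
$$2x-1-\alpha=\frac{r^2(1-y^2)}{1-r^2}\ge0.$$
So $(x,x')$ lies in the box $[\frac{1+\alpha}2,1]\times[\frac{1+\alpha'}2,1]$. Set
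$$N=x+x'-1,\qquad M=\frac{x^2}\alpha+\frac{x'^2}{\alpha'}-1=\frac1{1-r^2}+\frac1{1-r'^2}-1.$$
The quadratic
$$\Theta(v)=v^2+\frac{(y-rv)^2}{1-r^2}+\frac{(y'-r'v)^2}{1-r'^2}$$
has leading coefficient $M$ and satisfies $\Theta'(1)=2N$. Moreover,
$$\Theta(1)=1+y^2+y'^2-p-q,\qquad\min\Theta=\frac{y^2+y'^2-2rr'yy'}{1-r^2r'^2}=y^2+y'^2-K.$$
Hence $D=\Theta(1)-\min\Theta=N^2/M$.

Regard $N^2/M$ as a function of $(x,x')$ on the box, with $\alpha,\alpha'$ fixed. There $N>0$, $x^2\ge\alpha$ and $x'^2\ge\alpha'$. Its derivative in $x$ has the sign of
$$M-\frac{Nx}\alpha=\frac{x'^2}{\alpha'}-1+\frac{x(1-x')}\alpha\ge0,$$
and the same holds for $x'$. The minimum is therefore at the lower corner, where
$$N=\frac{\alpha+\alpha'}2,\qquad M=\frac{(\alpha+\alpha')(1+\alpha\alpha')}{4\alpha\alpha'}.$$
This gives $D\ge\alpha\alpha'(\alpha+\alpha')/(1+\alpha\alpha')$. $\blacksquare$
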